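# Minimax Limits of Kronecker SAR STAP with Moving Targets in the Training Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronecker space-time adaptive processing (STAP) cancels SAR clutter with an SINR loss of order $1/n$ from $n$ target-free range bins. This paper determines how much of that rate any filter can keep when a fraction $\varepsilon$ of the bins each contain one moving target, modeled as an arbitrary rank one return. The clutter is Gaussian, with a rank one spatial factor and a temporal factor of rank $r\ge2$ that is well conditioned on its range. The dimensions are fixed, the noise level is known, and the target to be detected lies in the temporal clutter subspace but away from the spatial one. In the small noise regime the minimax loss is $n^{-1/4+o(1)}$ for every $0<\varepsilon<r/(r+1)$, and it is of order $n^{-1/3}$ if the temporal factor is known. This is the first step of an infinite staircase: for $\varepsilon$ strictly between $1-1/\binom{\ell-1+r}{r}$ and $1-1/\binom{\ell+r}{r}$, the two exponents are $1/(4\ell)$ and $1/(2\ell+1)$. They are attained by the spatial Kronecker filter with a minimum distance subspace estimate, for which no fast algorithm is claimed. With two targets per corrupted bin, no polynomial rate is possible.

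## I. Introduction

Multichannel synthetic aperture radar (SAR) finds moving objects by canceling the returns of the stationary scene. The canceler is learned from other range bins of that scene, and where there is traffic some of those bins contain moving objects too.

Greenewald, Zelnio and Hero [1] modeled the clutter covariance as the Kronecker product of a rank one spatial factor and a low rank temporal factor. They identified two benefits. With $n$ target-free bins, their Kron STAP filter loses about a fraction $1/n$ of the optimal signal to interference plus noise ratio (SINR) [1, Thm. IV.2]. A moving target also has a separable return, which they used to argue that the Kronecker fit resists corrupted training data [1, Sec. III-B]. The second benefit comes without an SINR rate. We ask how far the two can be combined by any method.

### A. Previous Approaches

For clean training data, the $1/n$ rate goes back to Reed, Mallett and Brennan [2]. Cheng, Chen and Song [3] recently proved local minimax bounds of this order for regular finite dimensional training models. Rank constrained Kronecker estimators have also been made robust [4]. These works do not determine the best rate when the training data contain an unknown population of targets.

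In statistics, additive corruption is called mean shift contamination. Cai and Jin [5] and Kotekal and Gao [6] showed that it permits consistent estimation, but only at logarithmic rates. With a fixed fraction below $1/2$ of arbitrary shifts, the minimax squared error for a Gaussian variance is of order $1/\log^2n$ [6]. We show that the rank one form of a radar target makes the rate for the spatial clutter subspace polynomial.

Our proofs borrow several ideas. Minimum distance estimation and moment matching give the rates for Gaussian mixtures with a bounded number of components [7], [8]. Moment matching in the presence of a component of prescribed weight appears in list-decodable estimation [9]. Deconvolving the equations of an algebraic set underlies adjusted least squares [10], [11]. Bounding an atom through orthogonal polynomials is classical [12]. Here the number of mixture components is unrestricted. The new ingredients are a Gamma moment identity forced by the rank constraint, and a dual argument showing that this identity determines the exponent.

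The contributions of this paper are: 1) lower bounds on the SINR loss of every filter trained on corrupted data; 2) an estimator attaining their exponents in the small noise regime, for targets of any amplitude; and 3) the exact contamination levels at which the exponents change.

Section II gives the model, Section III the estimator, and Section IV the minimax rates. The longer proofs are in the appendices. We write $A^H$ for the conjugate transpose and $\bar z$ for the complex conjugate. Positive constants $c,C$ may depend on the fixed parameters $p,q,r,\Lambda,\varepsilon$ below, but never on $n$ or $\sigma$.

## II. Data Model

There are $p\ge2$ antennas and $q$ pulses. The $m$th training bin is the $p\times q$ array
$$X_m=h\,c_m^T+\sigma N_m+Z_m,\qquad m=1,\dots,n. \tag{1}$$
Here $\|h\|=1$, $c_m\sim\mathcal{CN}(0,B)$, and $N_m$ has $\mathcal{CN}(0,1)$ entries, all independent. The noise level $0<\sigma\le1$ is known. With $\theta=(h,B)$, the clutter plus noise covariance of the stacked rows is
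$$\Sigma_\theta=hh^H\otimes B+\sigma^2I.$$

As in [1], the target returns $Z_m$ are non-random and separable. We assume only that
$$\operatorname{rank}Z_m\le1,\qquad \#\{m:Z_m\ne0\}\le\varepsilon n. \tag{2}$$
Model (1) is the spherically invariant (SIRV) model of [1] with constant texture. Our lower bounds therefore apply to that larger model, while our upper bounds use Gaussianity.

### A. Space Time Adaptive Processing

Fix a steering vector $d=d_A\otimes d_B$ with unit norm factors. A filter $w$ achieves the fraction
$$\rho(w)=\frac{|w^Hd|^2}{(w^H\Sigma_\theta w)(d^H\Sigma_\theta^{-1}d)}$$
of the optimal SINR, with $\rho(0)=0$. We call $1-\rho$ the loss.

If $d$ is known to be orthogonal to the clutter, the untrained filter $w=d$ is optimal. We therefore consider targets that share their Doppler content with the clutter and must be separated from it spatially. Fix $r\le q$ and $\Lambda>1$. Let $\Theta$ consist of the pairs $(h,B)$ such that $B$ has rank $r$, its nonzero eigenvalues lie in $[1/\Lambda,\Lambda]$, and
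$$d_B\in\operatorname{range}B,\qquad |h^Hd_A|^2\le1/2.$$
The minimax loss is
$$R_n=\inf_{\hat w}\ \sup_{\theta\in\Theta}\ \sup_{Z_1,\dots,Z_n}E[1-\rho(\hat w)],$$
where $\hat w$ is any function of the training data and the $Z_m$ satisfy (2). We write $R_n^0$ for the same quantity when $B$ is a known admissible matrix and only $h$ is unknown.

## III. Robust Kronecker STAP

### A. Sensitivity of the Sample Covariance

The spatial estimator analyzed in [1, Thm. IV.2] is the leading eigenvector of $\frac1n\sum_mX_mX_m^H$. It is inconsistent under (2), which allows targets with a common velocity.

Take $h\perp d_A$, and put targets $\alpha ab_m^T$ in $\lfloor\varepsilon n\rfloor$ bins, where $\alpha>0$, $a=(h+d_A)/\sqrt2$ and $\|b_m\|=1$. The matrix above converges to $\operatorname{tr}(B)hh^H+\varepsilon\alpha^2aa^H+q\sigma^2I$. The leading eigenvector of this limit is $h\cos\phi+d_A\sin\phi$, where $\tan2\phi=\varepsilon\alpha^2/\operatorname{tr}B$.

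Every temporal filter $w_B$ satisfies $|w_B^Hd_B|^2\le\Lambda w_B^HBw_B$. Projecting away this eigenvector therefore gives $\rho\le\Lambda\sigma^2\cot^2\phi$, whatever temporal filter follows. Thus arbitrarily weak targets drive the limiting $\rho$ to zero as $\sigma\to0$.

### B. Kronecker Subspace Estimation

We fit the whole distribution of the data. Let $\mathcal M_\varepsilon$ be the set of probability measures $\mu$ on matrices of rank at most one with $\mu(\{0\})\ge1-\varepsilon$. Put $P_{\theta,\mu}=\mathcal{CN}(0,\Sigma_\theta)*\mu$, and define
$$D(P,P')=\sup_S|P(S)-P'(S)|,$$
where $S$ ranges over intersections of at most $2pq$ real halfspaces.

Let $\hat P$ be the empirical distribution of the bins. Choose $\hat\theta=(\hat h,\hat B)\in\Theta$ and $\hat\mu\in\mathcal M_\varepsilon$ to minimize $D(P_{\hat\theta,\hat\mu},\hat P)$ within $1/n$, fixing $\hat B=B$ if $B$ is known. Searching a countable subfamily that is dense in total variation makes the choice measurable.

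The mean of $\hat P$ is $P_{\theta,\mu}$, where $\mu\in\mathcal M_\varepsilon$ is the empirical distribution of the $Z_m$. The sets $S$ form a VC class. Symmetrization and chaining [13, Chs. 3–4], which need only independence of the bins, give $E\,D(\hat P,P_{\theta,\mu})\le C/\sqrt n$. Hence
$$E\,D(P_{\theta,\mu},P_{\hat\theta,\hat\mu})\le C/\sqrt n. \tag{3}$$

To pass from (3) to the subspace, define
$$\varepsilon_\ell=1-\binom{\ell+r}{r}^{-1},\qquad\ell=0,1,2,\dots$$
Let $\Gamma$ have the Gamma distribution with shape $r$ and unit scale. Over real polynomials,
$$\min\{E\,g(\Gamma)^2:\ \deg g\le\ell,\ g(0)=1\}=1-\varepsilon_\ell. \tag{4}$$
Indeed, the Laguerre polynomials $L_j^{(r-1)}$ are orthogonal for $\Gamma$, and both the squared norm and the value at zero of the $j$th equal $\binom{j+r-1}{j}$ [12, Sec. 5.1]. These numbers sum to $\binom{\ell+r}{r}$ over $j\le\ell$, so (4) follows from Cauchy–Schwarz.

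**Theorem III.1 (Stability of the spatial subspace).** *Let $r\ge2$, $\ell\ge1$ and $\varepsilon<\varepsilon_\ell$. For $\theta=(h,B)$ and $\theta'=(h',B')$ in $\Theta$, put $\beta=\sigma^{-1}\sqrt{1-|h^Hh'|^2}$. Then for all $\mu,\mu'\in\mathcal M_\varepsilon$,*
$$D(P_{\theta,\mu},P_{\theta',\mu'})\ge c\min(1,\beta)^{4\ell}.$$
*If $B=B'$, the exponent $4\ell$ can be replaced by $2\ell+1$.*

The proof is in Appendix A. If two scenes are too hard to distinguish, the rank constraint forces a quadratic form in the target return to have nearly the first $2\ell$ moments of $\Gamma$. That form vanishes on target-free bins, and (4) limits how many such bins there can be.

### C. Kronecker STAP Filter

We use the spatial filter of [1] with the new estimate:
$$\hat w=\big((I-\hat h\hat h^H)d_A\big)\otimes d_B. \tag{5}$$
Define $\beta$ from $h$ and $\hat h$ as above. Put $a=(I-\hat h\hat h^H)d_A$ and $A=1-|h^Hd_A|^2\ge1/2$. Then
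$$\hat w^Hd=\|a\|^2\ge A-\sigma\beta,\qquad \hat w^H\Sigma_\theta\hat w\le\sigma^2\|a\|^2(1+\Lambda\beta^2),\qquad d^H\Sigma_\theta^{-1}d\le A/\sigma^2+\Lambda.$$
It follows that
$$1-\rho(\hat w)\le C\big(\min(1,\beta)^2+\sigma^2\big). \tag{6}$$

## IV. SINR Analysis

**Theorem IV.1 (Minimax SINR loss).** *Let $r\ge2$, $\ell\ge1$ and $\varepsilon_{\ell-1}<\varepsilon<\varepsilon_\ell$. For every $\delta>0$, all sufficiently large $n$, and all $0<\sigma\le1$,*
$$c_\delta\,n^{-\frac1{4\ell}-\delta}\ \le\ R_n\ \le\ C\big(n^{-\frac1{4\ell}}+\sigma^2\big),$$
$$c\,n^{-\frac1{2\ell+1}}\ \le\ R_n^0\ \le\ C\big(n^{-\frac1{2\ell+1}}+\sigma^2\big).$$
*The filter (5) attains the upper bounds. In particular, both exponents are exact when $\sigma^2\le n^{-1/3}$.*

The upper bounds follow from (3), Theorem III.1, (6) and Jensen's inequality. The lower bounds are proved in Appendix B. The first three steps of the staircase are as follows.

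| $\ell$ | Range of $\varepsilon$ for $r=2$ | Range of $\varepsilon$ for $r=20$ | $B$ unknown | $B$ known |
|---|---|---|---|---|
| 1 | $(0,\,2/3)$ | $(0,\,20/21)$ | $n^{-1/4+o(1)}$ | $n^{-1/3}$ |
| 2 | $(2/3,\,5/6)$ | $(20/21,\,230/231)$ | $n^{-1/8+o(1)}$ | $n^{-1/5}$ |
| 3 | $(5/6,\,9/10)$ | $(230/231,\,1770/1771)$ | $n^{-1/12+o(1)}$ | $n^{-1/7}$ |

The values simulated in [1], $r=20$ and $\varepsilon=0.05$, fall in the first row.

For comparison, the same filter has loss $O(1/n+\sigma^2)$ when $\varepsilon=0$. In that case halfspace probabilities bound the relative error between $\Sigma_\theta$ and $\Sigma_{\theta'}$ by $CD$ for small $D$. Comparing the blocks along $h$ and $h^\perp$ then gives $\beta\le CD$. Any fixed positive contamination level therefore lowers the exponent from $1$ to at most $1/4$.

The targets in the lower bound are weak: their energy relative to the clutter tends to zero. Their spatial factors are real combinations of $d_A$ and a vector $h_0\perp d_A$. For $p=2$, $h_0\propto(1,1)$ and $d_A\propto(\mathrm i,-\mathrm i)$, these are multiples of the Doppler steering vectors $(e^{\mathrm i\phi},e^{-\mathrm i\phi})$.

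The construction also shows that both rank assumptions are needed.

**Proposition IV.2.** *Let $0<\varepsilon<1$. Suppose that $r=1$, or that (2) is relaxed to $\operatorname{rank}Z_m\le2$. Then $R_n\ge R_n^0\ge c_\delta n^{-\delta}$ for every $\delta>0$, all sufficiently large $n$, and all $0<\sigma\le1$.*

## V. Conclusion

For Gaussian Kronecker clutter with $r\ge2$ and small known noise, separable targets permit a polynomially decaying SINR loss at every contamination level below one. They never permit the clean data rate in the worst case. We found the optimal exponent at every level other than the thresholds $\varepsilon_\ell$ themselves. The behavior at those thresholds, the dependence of the constants on the dimensions and on $\varepsilon$, and efficient computation remain open.

## Appendix A: Proof of Theorem III.1

Write $D=D(P_{\theta,\mu},P_{\theta',\mu'})$. If the theorem fails, there is a sequence of instances with $\beta>0$ along which either $D=o(\min(1,\beta)^{4\ell})$, or $B=B'$ and $D=o(\min(1,\beta)^{2\ell+1})$. All asymptotic notation refers to this sequence, along which $\sigma$ may vary.

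### 1) Reduction to two channels

Suppose the Gaussian part of some real linear functional has variance $1$ in one model and at least $1+\delta$ in the other. Fix a function $K\ge0$ with $K(0)=1$ whose Fourier transform is smooth and compactly supported. For each $M$ there is a Schwartz function $F$ with $F*\mathcal N(0,1)=K(M\,\cdot)$.

The expectation of $F$ is at least $1-\varepsilon$ in the first model and at most $\|K\|_1/(M\sqrt{2\pi\delta})$ in the second. For large $M$ this gives $D\|F'\|_1\ge(1-\varepsilon)/2$, where $F$ depends only on $\delta$ and $\varepsilon$. Since $D\to0$, we conclude that $\Sigma_{\theta'}=(1+o(1))\Sigma_\theta$ uniformly as quadratic forms.

Choose the phase of $h'$ so that $h'=\gamma h+\sigma\beta h_\perp$, where $h_\perp\perp h$ is a unit vector and $\gamma=\sqrt{1-\sigma^2\beta^2}$. Evaluating the two forms on vectors $h_\perp\otimes b$ and $h\otimes b$ gives $\beta\to0$ and $B-B'\to0$.

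Choose $W\in\mathbb C^{r\times q}$ with $\|W\|^2\le\Lambda$, $WB'W^H=I$ and $WBW^H=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$. Then $\lambda_j\to1$, and $\lambda_j=1$ if $B=B'$. Replace $X$ by the $2\times r$ matrix
$$[\,h,\ h_\perp/\sigma\,]^HXW^T,$$
and call its rows $x,y\in\mathbb C^r$. Targets still have rank at most one, and we keep the names $\mu,\mu'$ for their laws. The Gaussian covariances $\Omega,\Omega'$ of $(x,y)$ eventually have norm at most $2+\Lambda$.

Orthant probabilities in $\mathbb R^{4r}$ differ by at most $D$ between the models. Hence the expectations of a Schwartz function $F$ differ by at most $D\|\partial_1\cdots\partial_{4r}F\|_1$.

We also use the coordinates $z=(u,v)$ defined by
$$x=u+\gamma v,\qquad y=\beta v.$$
In these coordinates $\Omega-\Omega'=\operatorname{diag}(\lambda_1,\dots,\lambda_r,-1,\dots,-1)$.

### 2) Identities from the rank constraint

Put $\tau=1/(4+2\Lambda)$, $\chi=e^{-\tau(|x|^2+|y|^2)}$, and
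$$\langle f\rangle=\frac{\int f\chi\,d\mu}{\int\chi\,d\mu}.$$
This is an expectation under a law with mass at least $1-\varepsilon$ at zero. Under it all polynomials are integrable, and each moment of $|x|$ is $O(1)$.

Polynomials below may involve conjugate variables and have bounded degree. We say that $f$ has *weight* $i$ if $\beta^if$ has bounded coefficients in $(x,y)$. Let $\mathcal P_i$ denote the polynomials that, written in $(x,v)$, have bounded coefficients and degree at most $i$ in $(v,\bar v)$. These have weight $i$. Wirtinger derivatives $\partial,\bar\partial$ are taken in the coordinates $(u,v)$, and they preserve $\mathcal P_i$.

Define the real quadratic form
$$Q=|v|^2-\sum_j|u_j|^2/\lambda_j+\tau(|x|^2+|y|^2)$$
and the commuting operators
$$U_j=\bar\partial_{u_j}-(\bar\partial_{u_j}Q)=\bar\partial_{u_j}+u_j/\lambda_j-\tau x_j,$$
$$V_j=\bar\partial_{v_j}-(\bar\partial_{v_j}Q)=\bar\partial_{v_j}-(1+\tau\beta^2)v_j-\tau\gamma x_j.$$
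Fix $j\ne k$. The minor $\psi=u_jv_k-u_kv_j=x_jv_k-x_kv_j$ belongs to $\mathcal P_1$ and vanishes on the supports of $\mu$ and $\mu'$. Put $\mathcal K=\lambda_jU_jV_k-\lambda_kU_kV_j$. We claim that
$$\langle\mathcal Kg\rangle=O(D\beta^{-i-1})\qquad\text{for $g$ of weight $i$.} \tag{7}$$

To prove this, let $G_\Omega=\mathcal{CN}(0,\Omega)$. Since $\Omega\preceq I/(2\tau)$ in the coordinates $(x,y)$, dividing Fourier transforms gives a function $F_0$ with $F_0*G_\Omega=g\chi$. Every Schwartz seminorm of $\beta^iF_0$ in those coordinates is bounded. The same is then true of $\beta^{i+1}F$, where $F=\psi(z-\Omega'\bar\partial)F_0$. The arguments of $\psi$ here commute, and this operator does not depend on the complex linear coordinates used.

Gaussian integration by parts gives $(zf)*G_\Omega=(z+\Omega\bar\partial)(f*G_\Omega)$. Therefore
$$F*G_{\Omega'}=\psi\cdot(F_0*G_{\Omega'}),\qquad F*G_\Omega=\psi\big(z+(\Omega-\Omega')\bar\partial\big)(g\chi)=-\chi\,\mathcal Kg.$$
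The first function integrates to zero against $\mu'$. Comparing the expectations of $F$ in the two models proves (7).

Let $J_{jk}=1+\bar u_jU_j+\bar v_kV_k$. The relations $[U_j,\bar u_j]=[V_k,\bar v_k]=1$ give
$$\mathcal K(\bar u_j\bar v_kf)=\lambda_jJ_{jk}f+\bar u_j\bar v_k\,\mathcal Kf. \tag{8}$$
Exchanging $j$ and $k$ changes the sign of $\mathcal K$, so $\mathcal K(\bar\psi f)=(\lambda_jJ_{jk}+\lambda_kJ_{kj})f+\bar\psi\,\mathcal Kf$. By (7),
$$\langle(\lambda_jJ_{jk}+\lambda_kJ_{kj})f\rangle=O(D\beta^{-i-2})\qquad\text{for $f$ of weight $i$.} \tag{9}$$

### 3) Unequal temporal eigenvalues

Put $\eta_{jk}=|\lambda_j-\lambda_k|$ and $\eta=\max_{j,k}\eta_{jk}\to0$. We show that
$$\big\langle(\eta|z|^2)^\ell\big\rangle\to0. \tag{10}$$
This is trivial if $B=B'$, so assume $D=o(\beta^{4\ell})$.

Let $T_{jk}f$ be $\chi^{-1}$ times the derivative of $f\chi$ at $\phi=0$ under the rotation $(u_j,v_k)\mapsto e^{\mathrm i\phi}(u_j,v_k)$. Then $J_{jk}f-\overline{J_{jk}\bar f}=\mathrm i\,T_{jk}f$. Call $f$ *balanced* if it is invariant under a common phase rotation of columns $j$ and $k$. For such $f$ we have $T_{kj}f=-T_{jk}f$. Applying (9) to $f$ and $\bar f$ gives
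$$\eta_{jk}\langle T_{jk}f\rangle=O(D\beta^{-i-2})\qquad\text{for balanced $f\in\mathcal P_i$.} \tag{11}$$

For the same $f$, we have $\mathcal Kf\in\mathcal P_{i+1}$, because the two terms of $\mathcal K$ proportional to $v_jv_k$ cancel. Thus $\bar\psi\,\mathcal Kf\in\mathcal P_{i+2}$, and this polynomial is balanced. On the support of $\mu$,
$$T_{jk}(\bar\psi\,\mathcal Kf)=-2\mathrm i\,\bar u_j\bar v_k\,\mathcal Kf.$$
So (11) controls the last term of (8), while (7) controls its left side. Hence
$$\eta_{jk}\langle J_{jk}f\rangle=O(D\beta^{-i-4})\qquad\text{for balanced $f\in\mathcal P_i$.} \tag{12}$$

Set $a_1=\gamma^2/\lambda_j$ and $a_2=1+\tau\beta^2$, both of which tend to $1$. Define $\omega_j=\operatorname{Im}(\bar x_jv_j)$, similarly $\omega_k$, and
$$L=|v_j|^2+|v_k|^2,\qquad S=|x_j|^2+|x_k|^2,\qquad A=a_1|x_j|^2-a_2|x_k|^2.$$
The polynomials
$$f_1=ASL^{\ell-1}\in\mathcal P_{2\ell-2},\qquad f_2=(a_1\omega_j-a_2\omega_k)L^{\ell-1}\in\mathcal P_{2\ell-1}$$
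are balanced. Since $2\ell+2\le4\ell$, equations (11) and (12) give $\eta_{jk}\langle J_{jk}f_1\rangle\to0$ and $\eta_{jk}\langle T_{jk}f_2\rangle\to0$.

Under the rotation, the derivatives of $x_j,x_k,v_j,v_k$ are $\mathrm i(x_j-\gamma v_j)$, $\mathrm i\gamma v_k$, $0$ and $\mathrm iv_k$. Modulo members of $\mathcal P_{2\ell-1}$ that involve only columns $j$ and $k$, we obtain
$$J_{jk}f_1\equiv(a_1|v_j|^2-a_2|v_k|^2)ASL^{\ell-1},$$
$$\gamma^{-1}T_{jk}f_2\equiv\big[a_1|v_j|^2+a_2|v_k|^2-2\tau(a_1\omega_j-a_2\omega_k)(\omega_j-\omega_k)\big]L^{\ell-1}.$$
On the support of $\mu$,
$$2\big|(a_1\omega_j-a_2\omega_k)(\omega_j-\omega_k)\big|\le L+(a_1|v_j|^2-a_2|v_k|^2)AS.$$
This is clear if $S=0$. Otherwise $(v_j,v_k)=t(x_j,x_k)$ for some $t\in\mathbb C$. The left side is then at most $2|t|^2|A|S$, and the right side equals $|t|^2(1+A^2)S$.

Since $\tau<1/6$, it follows that eventually
$$\operatorname{Re}\big(\gamma^{-1}T_{jk}f_2+\tau J_{jk}f_1\big)\ge L^\ell/2-|g|$$
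on the support, where $g\in\mathcal P_{2\ell-1}$ involves only columns $j$ and $k$. Young's inequality gives $|g|\le L^\ell/4+C(1+|x|)^C$. Taking expectations and multiplying by $\eta_{jk}$ yields $\eta_{jk}\langle L^\ell\rangle\to0$.

Every $j$ has a partner $k$ with $\eta_{jk}\ge\eta/2$, so $\eta\langle|v|^{2\ell}\rangle\to0$. Since $|z|\le|x|+2|v|$, this proves (10).

### 4) The Gamma moments

Sum (9) over $j<k$, divide by $r-1$ times the mean of the $\lambda_j$, and take real parts. For real $f$ of weight $i$ this gives
$$\langle rf+\mathcal Ef-sf\rangle=O(D\beta^{-i-2}),\qquad s=\mathcal EQ. \tag{13}$$
Here $\mathcal E=\frac12\sum_aw_a(z_a\partial_{z_a}+\bar z_a\bar\partial_{z_a})$, with real coefficients $w_a=1+O(\eta)$. If every $w_a$ were $1$, the operator $\mathcal E$ would fix all quadratic forms. Thus $s\in\mathcal P_2$ is a real quadratic form with $\mathcal Es=s+O(\eta|z|^2)$.

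Take $f=s^i$ with $0\le i\le2\ell-1$. In general the error in (13) is $O(D\beta^{-4\ell})$. If $B=B'$, then
$$s=Q=\sigma^2|y|^2+\frac{2\gamma}{\beta}\operatorname{Re}(x^Hy)-|x|^2+\tau(|x|^2+|y|^2)$$
has weight $1$, and the error is $O(D\beta^{-2\ell-1})$. In both cases it tends to zero. By (10) and Hölder's inequality,
$$\langle s^{i+1}\rangle=(r+i)\langle s^i\rangle+o(1)\big(1+\langle s^{2\ell}\rangle\big)^{1-1/\ell}.$$
The case $i=2\ell-1$ shows that $\langle s^{2\ell}\rangle$ is bounded. The recursion then gives
$$\langle s^i\rangle\to r(r+1)\cdots(r+i-1)=E\,\Gamma^i,\qquad i\le2\ell.$$
Let $g$ attain the minimum in (4). Since $s$ vanishes at $z=0$,
$$1-\varepsilon\le\langle g(s)^2\rangle\to1-\varepsilon_\ell.$$
This contradicts $\varepsilon<\varepsilon_\ell$. $\blacksquare$

## Appendix B: Proofs of the Lower Bounds

### 1) Moment matching with rank one targets

Let $\xi\sim\mathcal{CN}(0,I_r)$, let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and put
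$$\mathcal V=\{ab^T:\ a\in\mathbb R^2,\ b\in\mathbb C^r\}.$$

**Lemma B.1.** *Let $\varepsilon_{\ell-1}<\varepsilon<1$ and $K\in\mathbb N$. Let $\mathcal F$ be the space of real polynomials on $\mathbb C^{2\times r}\cong\mathbb R^{4r}$ having either*

*(i) total degree at most $4\ell+1$, or*

*(ii) degree at most $K$ in the first row and at most $4\ell-1$ in the second.*

*In each case there are bounded, mean zero random matrices $Y_0,Y_1\in\mathcal V$, independent of $\xi$, with $P(Y_i\ne0)\le\varepsilon$ and*
$$E\,f(Y_0+e_1\xi^T)=E\,f(Y_1+e_2\xi^T)\qquad\text{for all }f\in\mathcal F.$$
*If $\mathcal V$ is replaced by $\mathbb C^{2\times r}$, the same holds for every $0<\varepsilon<1$, with $\mathcal F$ the polynomials of total degree at most $K$.*

*Proof.* It suffices to match the polynomials that are invariant under right multiplication by unitary matrices. Multiplying each $Y_i$ by an independent Haar unitary then matches all of $\mathcal F$ and makes the means zero.

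For invariant $f$, put $f_0(Y)=Ef(Y+e_1\xi^T)$ and $f_1(Y)=Ef(Y+e_2\xi^T)$. Consider the linear functionals
$$f\mapsto Ef_1(Y_1)-Ef_0(Y_0),$$
where $Y_i\sim(1-\varepsilon)\delta_0+\varepsilon\nu_i$ and each $\nu_i$ is a finitely supported law on $\mathcal V$. They form a convex set in a finite dimensional space, and we must show that it contains zero.

Suppose it does not. By proper separation [14, Thm. 11.3], some invariant $f$ makes all these functionals nonnegative and at least one positive. Then $m_1=\inf_{\mathcal V}f_1$ and $m_0=\sup_{\mathcal V}f_0$ are finite. Put $g_1=f_1-m_1$ and $g_0=m_0-f_0$, which are nonnegative on $\mathcal V$. Taking the infimum over $\nu_0,\nu_1$ gives
$$m_0-m_1\le(1-\varepsilon)\big(g_0(0)+g_1(0)\big). \tag{14}$$

Let $a_t=(\cosh t,\sinh t)^T$ and $a_t'=(\sinh t,\cosh t)^T$. Since $a_ta_t^T+e_2e_2^T=a_t'a_t'^T+e_1e_1^T$, we have $Ef_1(a_t\xi^T)=Ef_0(a_t'\xi^T)$. Equivalently,
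$$E\,g_1(a_t\xi^T)+E\,g_0(a_t'\xi^T)=m_0-m_1\qquad\text{for all }t\in\mathbb R. \tag{15}$$
The nonnegative polynomials $b\mapsto g_1(a_tb^T)$ therefore have Gaussian $L^1$ norms bounded in $t$, and hence bounded coefficients. Each coefficient is a Laurent polynomial in $e^t$, so it is constant. By unitary invariance, $g_1(a_tb^T)=\varphi_1(|b|^2)$ for a polynomial $\varphi_1$.

Positive multiples of the $a_t$ fill an open subset of $\mathbb R^2$, so this identity extends to all of $\mathcal V$. The same argument applies to $g_0$. Writing $s(Y)$ for the squared norm of the first row minus that of the second, we obtain
$$g_1=\varphi_1(s),\qquad g_0=\varphi_0(-s)\qquad\text{on }\mathcal V.$$
Since $s$ takes every real value on $\mathcal V$, both $\varphi_i$ are nonnegative on $\mathbb R$.

We claim that both have degree at most $2\ell-2$. In case (ii), restricting to the second row gives $\deg\varphi_i\le2\ell-1$, and a nonnegative polynomial has even degree. In case (i), invariance makes $f$ even, so $\deg f\le4\ell$ and $\deg(f_1-f_0)\le4\ell-2$. Hence $\varphi_1(s)+\varphi_0(-s)$ has degree at most $2\ell-1$. Leading terms of nonnegative polynomials cannot cancel, which proves the claim.

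Each $\varphi_i$ is thus a sum of squares of polynomials of degree at most $\ell-1$. Since $|\xi|^2$ has the law of $\Gamma$, equations (15) and (4) give
$$m_0-m_1=E\varphi_0(\Gamma)+E\varphi_1(\Gamma)\ge(1-\varepsilon_{\ell-1})\big(g_0(0)+g_1(0)\big).$$
Together with (14) and $\varepsilon>\varepsilon_{\ell-1}$, this forces $m_0=m_1$ and $\varphi_0=\varphi_1=0$. Every functional then vanishes at $f$, a contradiction.

For the last assertion, $f_1$ is bounded below and $f_0$ is bounded above on the whole space. Both have the same top degree homogeneous part as $f$. Hence $f$ is constant, which gives the same contradiction. $\blacksquare$

### 2) Two scenes

Let $B_0$ be the known temporal factor when bounding $R_n^0$. When bounding $R_n$, let it be a rank $r$ orthogonal projection whose range contains $d_B$. Choose a unit vector $h_0\perp d_A$. For small $\beta>0$ and a number $a$ near $1$ chosen below, put $\tilde h=ah_0+\sigma\beta d_A$ and
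$$\Sigma_0=h_0h_0^H\otimes B_0+\sigma^2I,\qquad\Sigma_1=\tilde h\tilde h^H\otimes B_0+\sigma^2I.$$

All targets will lie in $\operatorname{span}(h_0,d_A)\otimes\operatorname{range}B_0$. The remaining coordinates are independent noise and can be discarded. Choose $W\in\mathbb C^{r\times q}$ that vanishes on $\ker B_0$ and satisfies $WB_0W^H=I$. In the coordinates $[h_0,d_A/\sigma]^HXW^T$, the covariances satisfy $\Omega_0\succeq I/\Lambda$ and
$$\Omega_0-\Omega_1=\begin{pmatrix}1-a^2&-a\beta\\-a\beta&-\beta^2\end{pmatrix}\otimes I_r.$$
The $2\times2$ factor has determinant $-\beta^2$ and trace $1-a^2-\beta^2$. A real rotation of the rows turns it into $\operatorname{diag}(t_1^2,-t_2^2)$ with $t_1t_2=\beta$. We use two choices of $a$.

(i) For known $B$, take $a^2=1-\sigma^2\beta^2$. Then $\|\tilde h\|=1$ and $t_1^2,t_2^2\le2\beta$.

(ii) For unknown $B$, fix $0<\zeta<1/2$ and take $a^2=1-\beta^2-\beta^{2\zeta}+\beta^{2-2\zeta}$. Then $t_1=\beta^\zeta$ and $t_2=\beta^{1-\zeta}$. The second scene has temporal factor $\|\tilde h\|^2B_0$.

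In both cases, for small $\beta$ the scenes are admissible and $\Sigma_1\succeq\Sigma_0/2$, uniformly in $\sigma$.

### 3) Indistinguishability

Apply the corresponding case of Lemma B.1 at a level $\varepsilon'\in(\varepsilon_{\ell-1},\varepsilon)$, with $K\ge4\ell/\zeta$ in case (ii). In scene $i$, draw the targets independently as $\operatorname{diag}(t_1,t_2)Y_i$ in the rotated coordinates. A bin is then distributed as
$$G+\operatorname{diag}(t_1,t_2)\,\Xi_i,\qquad\Xi_0=Y_0+e_1\xi^T,\quad\Xi_1=Y_1+e_2\xi^T.$$
The independent Gaussian term $G$ has the same covariance in both scenes:
$$\Omega_0-t_1^2e_1e_1^T\otimes I=\Omega_1-t_2^2e_2e_2^T\otimes I\succeq I/(2\Lambda).$$

By data processing, it suffices to bound the divergence when $G$ has independent real coordinates of variance $\nu=1/(4\Lambda)$. Let $\phi$ be its density and $p_0,p_1$ the two resulting densities. Since $E\,\Xi_0=0$, Jensen's inequality gives $p_0\ge\phi/2$ for small $\beta$. The standard Hermite expansion, as used in [8], yields
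$$\chi^2(p_1\|p_0)\le2\int\frac{(p_1-p_0)^2}{\phi}=2\sum_\alpha\frac{t_1^{2|\alpha_1|}t_2^{2|\alpha_2|}}{\alpha!\,\nu^{|\alpha|}}\big(E\,\Xi_1^\alpha-E\,\Xi_0^\alpha\big)^2.$$
Here the multi-index $\alpha=(\alpha_1,\alpha_2)$ ranges over the real coordinates of the two rows.

Each $\Xi_i$ is a bounded matrix plus a Gaussian one, with law independent of $\beta$. Hence $|E\,\Xi_i^\alpha|\le C^{|\alpha|}\sqrt{\alpha!}$, where constants may now depend on $\zeta$. The terms whose monomials lie in $\mathcal F$ vanish. Summing the remaining geometric series gives
$$\chi^2\le C\beta^{4\ell+2}\ \text{ in case (i)},\qquad\chi^2\le C\big(t_1^{2K+2}+t_2^{8\ell}\big)\le C\beta^{8\ell(1-\zeta)}\ \text{ in case (ii)}.$$
Choose, respectively,
$$\beta^2=c\,n^{-1/(2\ell+1)}\qquad\text{or}\qquad\beta^2=c\,n^{-1/(4\ell(1-\zeta))}, \tag{16}$$
so that $n\chi^2\le1/2$. The two laws of the full training set then have total variation distance at most $1/2$.

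### 4) Separation in SINR

Let $\rho_i$ be the SINR ratio in scene $i$, and let $w_i=\Sigma_i^{-1}d/(d^H\Sigma_i^{-1}d)$. For a filter normalized by $w^Hd=1$, completing the square gives the identity (see also [3, Lemma 1])
$$\rho_i(w)^{-1}-1=(d^H\Sigma_i^{-1}d)\,(w-w_i)^H\Sigma_i(w-w_i).$$
Since $1/2\le\sigma^2d^H\Sigma_i^{-1}d\le1$ and $\Sigma_1\succeq\Sigma_0/2$,
$$\sum_{i=0}^1\big(\rho_i(w)^{-1}-1\big)\ge\frac{(w_0-w_1)^H\Sigma_0(w_0-w_1)}{8\sigma^2}. \tag{17}$$

Now $w_0=d$ has no spatial component along $h_0$, whereas
$$\sigma^2\Sigma_1^{-1}d=d-\sigma\beta\,\tilde h\otimes B_0\big(\|\tilde h\|^2B_0+\sigma^2I\big)^{-1}d_B.$$
Thus $(h_0^H\otimes I)w_1$ lies in $\operatorname{range}B_0$ and has norm at least $c\sigma\beta$. The right side of (17) is therefore at least $c\beta^2$. Every filter, including one with $w^Hd=0$, consequently satisfies
$$\big(1-\rho_0(w)\big)+\big(1-\rho_1(w)\big)\ge c\beta^2.$$

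By the total variation bound, the two Bayes risks of any training rule sum to at least $c\beta^2/2$. By Hoeffding's inequality, the random targets occupy more than $\varepsilon n$ bins with probability at most $e^{-2(\varepsilon-\varepsilon')^2n}$. Since the loss is at most one, the minimax loss is at least
$$c\beta^2/4-e^{-2(\varepsilon-\varepsilon')^2n}.$$
Substituting (16), with $\zeta$ small in terms of $\delta$, proves the lower bounds of Theorem IV.1.

For Proposition IV.2, every $2\times r$ matrix is an allowed target. Use choice (i) with the last assertion of Lemma B.1 at level $\varepsilon/2$. Then $\chi^2\le C_K\beta^{K+1}$, and the same argument gives $R_n^0\ge c_Kn^{-2/(K+1)}$ for every $K$. $\blacksquare$
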